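# Short Proofs of the Sard Theorems for Finite Families of Essentially Smooth Lipschitz Maps in Equal Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ha [J. Convex Anal. 28 (2021) 157–178] gave two Sard theorems for a finite family of essentially smooth Lipschitz maps from an open subset of $\mathbb{R}^n$ to $\mathbb{R}^n$. The strongly critical values of the family form a Lebesgue null set, and so do the Clarke critical values of each continuous selection of the family. We give short, self-contained proofs of both theorems under their original hypotheses. The first reduces in a few lines to a covering estimate for a single map on an arbitrary set, which we prove with maximal dyadic cubes. The second follows by comparing difference quotients in one direction.

**Keywords:** Sard theorem, essentially smooth Lipschitz map, Clarke critical value, continuous selection, dyadic cubes.

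**2020 Mathematics Subject Classification:** 49J52, 58K05, 28A75.

## 1. Introduction

By the Sard theorem [14], a $C^1$ map from an open subset of $\mathbb{R}^n$ to $\mathbb{R}^n$ sends the points where its derivative is singular to a null set. Continuity of the derivative is not needed [6, 15, 18], and the conclusion holds for locally Lipschitz maps, see [12] and the recent exposition [5, Theorem 4.1]. It fails for Lipschitz maps if criticality is understood in the sense of Clarke [10]. It remains true in that sense for *essentially smooth* Lipschitz maps, whose Clarke subdifferential is a singleton almost everywhere [7].

Barbet, Dambrine and Daniilidis [1], and the same authors with Rifford [2], treated continuous selections of sufficiently smooth maps by means of a "preparatory Sard theorem". For finite families of maps between spaces of equal dimension, Ha [8] lowered the smoothness assumption to essential smoothness. The main result of [8] is the preparatory theorem [8, Theorem 3.2], from which the theorem on selections [8, Theorem 4.1] is derived.

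The proof of the preparatory theorem in [8], the only one we know in the literature, takes place in the product of a simplex and the domain. It shows that the critical set is closed, exhausts its smooth part by compact sets, makes a differentiability estimate uniform by a finite subcover, and then counts cubes in a grid. The nonsmooth points are treated separately through Lusin's Condition (N).

In this paper, we remove the simplex variable at the outset. On the set $S$ of critical points $x$, all convex combinations of the given maps are the same map. At almost every point of $S$, this map therefore has a singular derivative *relative to $S$*. One covering argument, which handles the smooth and the nonsmooth points together, shows that its image is null. No closedness, measurability or uniformity is required. The passage to selections uses one kernel vector, in place of the coordinatewise reduction and the product weights of [8].

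The ingredients have precedents. The identity between convex combinations appears within the cube estimate of [8]. Enclosing the image of a small cube in a thin box is Sard's idea [14], and choosing maximal dyadic cubes is a standard device. Our Lemma 3.3 is thus a variant of the classical lemma of [6, 15, 18]. See also [11, Theorem 11] for Lipschitz maps that are strongly differentiable almost everywhere, and [13, Lemma 7.25] for a version of Condition (N) relative to a set. One could instead combine Condition (N), the Lipschitz Sard theorem, and Stampacchia's lemma that derivatives agree almost everywhere on a coincidence set (used for selections in [17]). Lemma 3.3 takes the place of all three and needs neither the density theorem nor the Vitali or Besicovitch covering theorems.

Section 2 recalls the definitions. Section 3 proves the preparatory theorem, and Section 4 proves the theorem on selections.

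## 2. Preliminaries

**Notations.** Throughout, $\Omega\subset\mathbb{R}^n$ is open, $\operatorname{mes}$ is Lebesgue *outer* measure, and $\operatorname{co}$ denotes the convex hull. A *dyadic cube* is a set $2^{-k}(z+[0,1)^n)$ with $k\in\mathbb{Z}$ and $z\in\mathbb{Z}^n$. There are countably many dyadic cubes, and any two are disjoint or nested.

**Definition 2.1** ([4]; see [3] for essential smoothness). Let $f:\Omega\to\mathbb{R}^n$ be locally Lipschitz.

(i) The *Clarke subdifferential* $\partial f(x)$ is the closed convex hull of all limits $\lim f'(x_k)$, where $x_k\to x$ and $f$ is differentiable at each $x_k$.

(ii) The map $f$ is *smooth at* $x$ if $\partial f(x)$ is a singleton. It is *essentially smooth Lipschitz* if it is smooth at almost every point of $\Omega$.

(iii) The set $\operatorname{Cri}_C f$ of *Clarke critical points* consists of those $x$ for which $\partial f(x)$ contains a singular matrix.

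The only property of the subdifferential that we need is the following textbook fact, cf. [4, Proposition 2.2.4]. We recall its proof.

**Proposition 2.2.** *If $f:\Omega\to\mathbb{R}^n$ is locally Lipschitz and $\partial f(x)=\{A\}$, then*
$$f(z)-f(y)=A(z-y)+o(\|z-y\|)\quad\text{as } y,z\to x. \tag{1}$$
*In particular, $f'(x)=A$.*

**Proof.** Near $x$ the derivatives $f'(y)$ are bounded, and $A$ is their only cluster point as $y\to x$. So, given $\epsilon>0$, we have $\|f'-A\|\le\epsilon$ wherever $f'$ exists in some open ball $B$ about $x$. Let $y,z\in B$. By the theorems of Rademacher and Fubini, for almost every small $u$ the derivative exists at almost every point of the segment $[y+u,z+u]$. Integrating along this segment and letting $u\to0$ gives $\|f(z)-f(y)-A(z-y)\|\le\epsilon\|z-y\|$. □

## 3. The preparatory Sard theorem

Let $\Delta^m:=\{\lambda\in\mathbb{R}^{m+1}:\lambda_i\ge0,\ \sum_{i=0}^m\lambda_i=1\}$. For locally Lipschitz maps $\phi_0,\dots,\phi_m:\Omega\to\mathbb{R}^n$, put
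$$\Psi(\lambda,x):=\sum_{i=0}^m\lambda_i\phi_i(x),\qquad(\lambda,x)\in\Delta^m\times\Omega.$$

**Definition 3.1.** A pair $(\lambda,x)\in\Delta^m\times\Omega$ is *strongly critical* if $\phi_0(x)=\dots=\phi_m(x)$ and $\sum_{i=0}^m\lambda_i\partial\phi_i(x)$ contains a singular matrix. These pairs form the set $\widehat{\operatorname{Cri}}\Psi$, and their images under $\Psi$ are the *strongly critical values* of the family.

In [8] all $\lambda_i$ are required to be positive. Allowing zeros can only enlarge the critical set, so the next statement contains [8, Theorem 3.2].

**Theorem 3.2.** *If $\phi_0,\dots,\phi_m:\Omega\subset\mathbb{R}^n\to\mathbb{R}^n$ are essentially smooth Lipschitz, then $\operatorname{mes}\Psi(\widehat{\operatorname{Cri}}\Psi)=0$.*

We first prove the covering estimate.

**Lemma 3.3.** *Let $g:\Omega\to\mathbb{R}^n$ be locally Lipschitz, let $S\subset\Omega$ be any set, and let $N\subset\mathbb{R}^n$ be null. Suppose that for each $x\in S\setminus N$ there is a unit vector $w$ with*
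$$\langle w,g(y)-g(x)\rangle=o(\|y-x\|)\quad\text{as } y\to x,\ y\in S. \tag{2}$$
*Then $\operatorname{mes}g(S)=0$.*

**Proof.** The set $\Omega$ is a countable union of dyadic cubes on each of which $g$ is Lipschitz. We may therefore assume that $S$ lies in one such cube $Q_0$, where $g$ has a Lipschitz constant $L>0$. Put $c:=(2\sqrt n)^nL^{n-1}$. Fix $\epsilon>0$ and an open set $U\supset N$ with $\operatorname{mes}U<\epsilon$. Call a dyadic cube $Q\subset Q_0$ *good* if
$$\operatorname{mes}g(S\cap Q)\le c\,\big(\epsilon\operatorname{mes}Q+L\operatorname{mes}(Q\cap U)\big). \tag{3}$$

Every $x\in S$ lies in a good cube. Indeed, if $Q\subset Q_0$ is a dyadic cube of diameter $d$ containing $x$, then $g(S\cap Q)$ lies in the closed ball of radius $Ld$ about $g(x)$.

- If $x\in N$, take $Q$ so small that $Q\subset U$. The ball lies in a cube of volume $(2Ld)^n=cL\operatorname{mes}(Q\cap U)$.
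- If $x\notin N$, use (2) to take $Q$ so small that $|\langle w,g(y)-g(x)\rangle|\le\epsilon d$ for all $y\in S\cap Q$. Then $g(S\cap Q)$ lies in a rectangular box with one edge of length $2\epsilon d$, parallel to $w$, and $n-1$ edges of length $2Ld$. Its volume is $c\epsilon\operatorname{mes}Q$.

Each good cube is contained in only finitely many dyadic subcubes of $Q_0$, hence in a maximal good cube. The maximal good cubes are thus pairwise disjoint and cover $S$. Summing (3) over them yields
$$\operatorname{mes}g(S)\le c\,(\epsilon\operatorname{mes}Q_0+L\operatorname{mes}U)\le c\epsilon\,(\operatorname{mes}Q_0+L).$$
Let $\epsilon\to0$. □

**Proof of Theorem 3.2.** Let $S$ be the projection of $\widehat{\operatorname{Cri}}\Psi$ to $\Omega$. Since the maps $\phi_i$ agree on $S$,
$$\Psi(\lambda,y)=\phi_0(y)\quad\text{for all } y\in S \text{ and all } \lambda\in\Delta^m. \tag{4}$$
In particular, $\Psi(\widehat{\operatorname{Cri}}\Psi)=\phi_0(S)$. Let $N$ be the null set of points at which some $\phi_i$ is not smooth.

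Take $x\in S\setminus N$ and choose $\lambda$ with $(\lambda,x)\in\widehat{\operatorname{Cri}}\Psi$. By Proposition 2.2, the only element of $\sum_i\lambda_i\partial\phi_i(x)$ is $A:=\sum_i\lambda_i\phi_i'(x)$. So $A$ is singular, and it is the derivative of $\Psi(\lambda,\cdot)$ at $x$. By (4),
$$\phi_0(y)-\phi_0(x)=\Psi(\lambda,y)-\Psi(\lambda,x)=A(y-x)+o(\|y-x\|)\quad\text{as } y\to x,\ y\in S.$$
Any unit vector $w$ orthogonal to the range of $A$ therefore satisfies (2) with $g=\phi_0$. Lemma 3.3 gives $\operatorname{mes}\phi_0(S)=0$. □

**Remark 3.4.** Taking $S=N$ in Lemma 3.3 gives Condition (N): a locally Lipschitz map $\Omega\to\mathbb{R}^n$ sends null sets to null sets. In [8] this property is applied to $\Psi$, whose domain has dimension $m+n$. For $m\ge1$ it fails for general Lipschitz maps on such a domain, as a projection shows. Identity (4) removes this difficulty.

## 4. The Sard theorem for a continuous selection

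Let $I$ be a finite set and let $f_i:\Omega\to\mathbb{R}^n$, $i\in I$, be locally Lipschitz. A continuous map $h:\Omega\to\mathbb{R}^n$ is a *continuous selection* of this family if
$$I(x):=\{i\in I:f_i(x)=h(x)\}$$
is nonempty for every $x\in\Omega$. The following is [8, Theorem 4.1].

**Theorem 4.1.** *Let $h$ be a continuous selection of finitely many essentially smooth Lipschitz maps $f_i:\Omega\subset\mathbb{R}^n\to\mathbb{R}^n$. Then $h$ is locally Lipschitz and $\operatorname{mes}h(\operatorname{Cri}_C h)=0$.*

Part (a) of the next proposition is well known [1, 8, 9, 16]. Part (b) is a directional form of the subdifferential estimate for selections of $C^1$ maps, see [1, Proposition 4] and [16, Chapter 4].

**Proposition 4.2.** *Let $h$ be a continuous selection of finitely many locally Lipschitz maps $f_i:\Omega\to\mathbb{R}^n$.*

(a) *The map $h$ is locally Lipschitz.*

(b) *If every $f_i$ is smooth at $x$, then $Av\in\operatorname{co}\{f_i'(x)v:i\in I(x)\}$ for all $A\in\partial h(x)$ and $v\in\mathbb{R}^n$.*

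**Proof.** Fix $y\in\Omega$. By continuity and the finiteness of $I$, we have $I(z)\subset I(y)$ for all $z$ near $y$. For each such $z$, therefore,
$$h(z)-h(y)=f_i(z)-f_i(y)\quad\text{for some } i\in I(y). \tag{5}$$

(a) Let $a,b$ lie in a ball on which all $f_i$ are $L$-Lipschitz, and put $y_t:=a+t(b-a)$. By continuity there is a largest $t\in[0,1]$ with $\|h(y_t)-h(a)\|\le Lt\|b-a\|$. If $t<1$, then (5) at $y=y_t$ and the triangle inequality extend this bound to slightly larger $t$. Hence $t=1$, and $h$ is $L$-Lipschitz on the ball.

(b) Fix $v$. The matrices $A$ satisfying the conclusion form a closed convex set, so we may assume that $A=\lim h'(x_k)$ with $x_k\to x$. By differentiability at $x_k$ and (5), we can choose $t_k\in(0,1/k)$ and $i_k\in I(x_k)$ such that
$$\frac{h(x_k+t_kv)-h(x_k)}{t_k}=\frac{f_{i_k}(x_k+t_kv)-f_{i_k}(x_k)}{t_k}$$
and this vector is within $1/k$ of $h'(x_k)v$. Along a subsequence, $i_k$ is a fixed index $i$, and $i\in I(x)$ by continuity. The left side tends to $Av$. By (1), the right side tends to $f_i'(x)v$. Thus $Av=f_i'(x)v$. □

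**Proof of Theorem 4.1.** The map $h$ is locally Lipschitz by Proposition 4.2(a). Let $N$ be the null set of points at which some $f_i$ is not smooth. Lemma 3.3 with $S=N$ shows that $h(N)$ is null.

Let $x\in\operatorname{Cri}_C h\setminus N$, and choose $A\in\partial h(x)$ and $v\ne0$ with $Av=0$. Proposition 4.2(b) provides weights $\lambda_i\ge0$ with sum $1$ such that
$$\Big(\sum_{i\in I(x)}\lambda_if_i'(x)\Big)v=0.$$
The matrix in parentheses is therefore singular. Moreover, $f_i(x)=h(x)$ for all $i\in I(x)$. Hence $h(x)$ is a strongly critical value of the subfamily $(f_i)_{i\in I(x)}$. There are finitely many subfamilies, and the strongly critical values of each form a null set by Theorem 3.2. □

The following example shows why we work with all of $\partial h(x)$ rather than with $h'(x)$.

**Example 4.3.** On $\mathbb{R}^2$, let
$$h(s,t):=\big(s,\ t-\min\{\max\{t,0\},s^2\}\big).$$
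This is a continuous selection of the polynomial maps $(s,t)$, $(s,0)$ and $(s,t-s^2)$. Since $\|h(s,t)-(s,t)\|\le s^2$, the derivative $h'(0,0)$ is the identity. But $h'=\operatorname{diag}(1,0)$ on the region $0<t<s^2$, so the origin is Clarke critical.

Thus a selection of smooth maps can have an invertible derivative at a Clarke critical point, and step (13) in the proof of [8, Theorem 4.1] does not hold at every point where it is asserted. The proof above does not use that step, and the statement of the theorem is unaffected. □

## References

[1] L. Barbet, M. Dambrine, A. Daniilidis: *The Morse-Sard theorem for Clarke critical values*, Adv. Math. 242 (2013) 217–227.

[2] L. Barbet, M. Dambrine, A. Daniilidis, L. Rifford: *Sard theorems for Lipschitz functions and applications in optimization*, Israel J. Math. 212(2) (2016) 757–790.

[3] J. M. Borwein, W. B. Moors: *Essentially smooth Lipschitz functions*, J. Funct. Analysis 149(2) (1997) 305–351.

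[4] F. H. Clarke: *Optimization and Nonsmooth Analysis*, Wiley, New York (1983).

[5] B. Esmayli, P. Goldstein, P. Hajłasz: *Differentiability of Lipschitz mappings into metric spaces: area and co-area formulas*, arXiv:2609.09121 (2026).

[6] T. M. Flett: *On transformations in $\mathbb{R}^n$ and a theorem of Sard*, Amer. Math. Monthly 71 (1964) 623–629.

[7] T. X. D. Ha: *The Sard's theorem for a class of locally Lipschitz mappings*, Sém. d'Analyse Convexe 17, Exp. No. 9, Montpellier (1989).

[8] T. X. D. Ha: *Versions of the Sard theorem for essentially smooth Lipschitz maps and applications in optimization and nonsmooth equations*, J. Convex Analysis 28(1) (2021) 157–178.

[9] W. W. Hager: *Lipschitz continuity for constrained processes*, SIAM J. Control Optimization 17 (1979) 321–338.

[10] G. Lebourg: *Generic differentiability of Lipschitz functions*, Trans. Amer. Math. Soc. 256 (1979) 125–144.

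[11] Z. Molnár, I. Nagy, T. Szilágyi: *A change of variables theorem for the multidimensional Riemann integral*, arXiv:0804.2333 (2008).

[12] T. Rader: *Nice demand functions*, Econometrica 41 (1973) 913–935.

[13] W. Rudin: *Real and Complex Analysis*, 3rd ed., McGraw-Hill, New York (1987).

[14] A. Sard: *The measure of the critical values of differentiable maps*, Bull. Amer. Math. Soc. 48 (1942) 883–890.

[15] A. Sard: *Images of critical sets*, Ann. of Math. 68 (1958) 247–259.

[16] S. Scholtes: *Introduction to Piecewise Differentiable Equations*, Springer, New York (2012).

[17] C. Traoré: *Piecewise smooth functions and conservative fields: calculus for nonsmooth nonconvex optimization beyond stratification*, arXiv:2607.13973 (2026).

[18] D. E. Varberg: *On differentiable transformations in $\mathbb{R}^n$*, Amer. Math. Monthly 73 (1966) 111–114.
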